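# Distributed Reconstruction from 1-Bit Measurements by Finite-Precision Aggregation: Rounds and Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

A node with $n\ge p$ noiseless 1-bit Gaussian measurements recovers the direction of its $p$-dimensional signal with error of order $p/n$. We ask how much it can gain from $m$ further nodes, of which an unknown set of $k\ge p^{1/2}$ share its signal and channel quality. The server sees these nodes only through $T\ge 2pR$ sums of local messages, collected in $R$ rounds and randomly rounded to relative precision $\varepsilon\le1/p$. We consider large networks, $m\ge k(CT/\varepsilon)^{\max(R,2)}$, with $p$ above a power of $\log(mn)$. Up to powers of $\log(mn)$, the optimal error is
$$p^{1/2+2^{-R-1}}/n .$$
Thus one round gives $p^{3/4}/n$ and two rounds give $p^{5/8}/n$. No number of rounds beats $p^{1/2}/n$ by more than logarithmic factors, although a centralized estimator has error $O\{\log(mn)/n\}$ when $k\ge p$. The rate is attained by a polynomial-time algorithm that screens nodes by squared cosine similarity in a rescaled geometry, and that tolerates unknown sign-flip probabilities bounded away from $1/2$. With noise of level $\sigma\le1$ before quantization and precision $\varepsilon\le1/(p+n\sigma)$, the optimal error acquires the additional term $p^{1/4}(\sigma/n)^{1/2}$.

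## 1 Introduction

In 1-bit compressive sensing, only the signs of linear measurements are recorded (Boufounos and Baraniuk, 2008). Least squares recovers the direction of the signal despite noise and sign flips (Huang et al., 2018). When the noise before quantization is small, the best error at a single node is of order $p/n$, well below the least squares rate (Long, 1995; Hsu and Mazumdar, 2024). Chen and Zhu (2023) studied networks whose nodes share one signal but differ in quality.

Li, Qin, Sun and Zhu (2025) let the signals differ as well. They couple the nodes through a squared cosine similarity penalty, which is meant to discover the similar nodes automatically. In each round of their algorithm, the server forms a single sum of $p$-vectors. They report the error
$$O\{(p\log p/N)^{1/2}+p^{1/2}/n\},\tag{1.1}$$
where $n$ and $N$ are the local and total sample sizes. The second term does not decrease as the network grows. We ask whether a better method with this communication pattern could remove that term, and how many rounds are needed to reach it.

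These questions require a model in which borrowing is possible. With constants independent of the number of nodes, (1.1) cannot follow from a fixed lower bound on the pairwise cosines alone. Indeed, take unit noise, fix all signals but one, and let the remaining signal range over a cap. The other nodes then say nothing about it, and the single-node lower bound $(p/n)^{1/2}$ applies. This is a standard observation in multi-task learning (Duan and Wang, 2023). We therefore suppose that $k$ unidentified nodes carry exactly the signal of a target node, while the rest are arbitrary.

The closest earlier work concerns linear observations. Marienwald et al. (2021) and Blanchard et al. (2024) test which tasks are near a target and average them. Their tests resolve distances of $p^{-1/4}$ times the local error. Kong et al. (2020) and Jain et al. (2023) screen batches in mixed linear regression, the latter repeatedly against a reference batch. Even et al. (2024) prove low-degree barriers for Gaussian clustering, and Chakraborty and Maity (2026) study the statistical cost of adapting to unknown source similarity.

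Our communication model is a finite-sample relative of statistical queries (Kearns, 1998) and of aggregation oracles (Asi et al., 2026). Interaction is known to be necessary for other constrained learning problems (Dagan and Feldman, 2020; Acharya et al., 2022). We know of no earlier result that determines the error of borrowing from unidentified nodes as a function of the number of rounds.

We prove three results, for Gaussian designs with $n\ge p$ and $p$ above a power of $\log(mn)$. Logarithmic factors are omitted in this list.

1. **Lower bounds.** Consider protocols that use $T$ sums of relative precision $\varepsilon$. If $m\ge k(CT/\varepsilon)^R$, then $R$ rounds cannot beat $p^{1/2+2^{-R-1}}/n$, even when every node is noiseless and all signals are nearly parallel. If $m\ge k(CT/\varepsilon)^2$, no number of rounds can beat $p^{1/2}/n+p^{1/4}(\sigma/n)^{1/2}$ at noise level $\sigma\le1$ (Theorem 3.1). No computational assumption is used.
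2. **A matching algorithm.** If $k\ge p^{1/2}$ and $\varepsilon\le1/(p+n\sigma)$, a polynomial-time protocol with $2p$ sums per round attains the sum of these two bounds (Theorem 3.2).
3. **A separation.** If the target and its $k$ similar nodes have no noise or random flips, a centralized estimator attains $(p/k+1)/n$ (Proposition 3.1). For large $k$, the floor $p^{1/2}/n$ is therefore caused by aggregation.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Methodology development

### 2.1 Problem setup

There are nodes $0,1,\dots,m$, and node $0$ is the target. The data $\mathcal D_j$ of node $j$ consist of $n$ independent pairs $(x,y)$ with
$$y=\xi\,\mathrm{sign}(x^{\mathsf T}\beta_j+\sigma_j\eta),\qquad \eta\sim N(0,1),\qquad \Pr(\xi=1)=1-\Pr(\xi=-1)=q_j .\tag{2.1}$$
Here $\beta_j\in\mathbb R^p$ is a unit vector. The variables $x,\eta,\xi$ are independent, and so are different nodes. The loss is the sine of the angle,
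$$\rho(a,b)=\{1-(a^{\mathsf T}b)^2/(\|a\|^2\|b\|^2)\}^{1/2}.$$

Let $1\le k\le m$, $\sigma\in[0,1]$ and $\gamma\in(0,1]$. The class $\Theta(k,\sigma,\gamma)$ consists of all instances having a set $\mathcal S\subset\{1,\dots,m\}$ of $k$ *twins* such that
$$\beta_j=\pm\beta_0,\qquad \sigma_j\le\sigma,\qquad |2q_j-1|\ge\gamma\qquad\text{for } j\in\mathcal S\cup\{0\}.$$
The set $\mathcal S$ is unknown, and the other nodes have arbitrary parameters.

Throughout, $L=4\log(mn)$ and $\delta=e^{-L}$. The constants $c,C,C_0,C_1,\dots$ are positive and depend at most on $\gamma$.

### 2.2 Finite-precision aggregation

**Definition 2.1 (Aggregation protocol).** A *query* is a list of measurable functions $\phi_1,\dots,\phi_m$ with values in $[0,1]$. Its sum is $S=\sum_{j=1}^m\phi_j(\mathcal D_j)$, and its *answer* is the pair
$$\big(\lfloor\varepsilon^{-1}\log(1+S)+U\rfloor,\ U\big),$$
where $\varepsilon\in(0,1]$ and $U$ is a fresh uniform variable on $[0,1]$. In an $(R,T,\varepsilon)$-*protocol*, the server holds $\mathcal D_0$ and asks at most $T$ queries in total, in $R$ rounds. The queries of a round may depend arbitrarily on $\mathcal D_0$, on the answers of earlier rounds and on independent coins. The estimate $\hat\beta$ is any function of $\mathcal D_0$, the answers and the coins.

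An answer determines $1+S$ within a factor $e^\varepsilon$, as in floating-point arithmetic with random rounding. For two sums $S\le S'$ rounded with the same $U$,
$$\Pr(\text{the answers differ})\le \frac1\varepsilon\log\frac{1+S'}{1+S}\le\frac{S'-S}{\varepsilon(1+S)}.\tag{2.2}$$

A sum of bounded $p$-vectors costs $2p$ queries, one for the positive part and one for the negative part of each coordinate. The server in the algorithm of Li et al. (2025) computes only the sum of the normalized local iterates. With this sum rounded as above, their algorithm is an aggregation protocol, for any number of local updates.

### 2.3 Distributed algorithm and implementation

Suppose that a unit vector $u$ is within distance $h$ of $\beta_0$. Each node keeps its measurements near the hyperplane $u^\perp$ and rescales them. This produces a new instance of (2.1), in which small angles are magnified by about $1/h$. The nodes test their squared cosine similarity with the target in this geometry, and those that pass are averaged. The improved estimate allows a smaller $h$, which sharpens the next test.

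The rescaling is the rejection sampling of Diakonikolas et al. (2018), a form of margin-based localization (Balcan et al., 2007). Testing before averaging follows the works cited in Section 1. Put
$$B=p/k+(pL)^{1/2},\qquad K=\lceil\log_2\log_2n\rceil,\qquad n'=\lfloor n/(2K)\rfloor .$$

**Algorithm 1 (Localized cosine screening).** Each node divides its data into $2K$ batches of size $n'$. Start from any unit vector $u$ and $h=1$. Run $K$ *local steps* with $B'=2p$, in which only the target takes part. Then run $\min(R,K)$ *network steps* with $B'=B$. Each step uses a new batch and sets $h_*=C_3B'/n'$. It is skipped if $h<h_*$. Otherwise, let $A=I-(1-h)uu^{\mathsf T}$ and $\nu=\lfloor n'h/6\rfloor$, and proceed as follows.

1. (Localization) Node $j$ keeps each sample with probability $\exp\{-(h^{-2}-1)(u^{\mathsf T}x)^2/2\}$. It averages $yA^{-1}x$ over three disjoint groups of $\nu$ kept samples, obtaining $a_j,a_j',a_j''$.
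2. (Screening) In a network step, node $j\ge1$ *passes* if $|a_0^{\mathsf T}a_j|\ge\gamma^2/(2\pi)$ and
$$\Delta_j:=(a_0^{\mathsf T}a_0')(a_j^{\mathsf T}a_j')-(a_0^{\mathsf T}a_j')(a_j^{\mathsf T}a_0')\le C_1B/\nu .$$
3. (Aggregation) In a local step, set $G=a_0''$. In a network step, each passing node contributes $\mathrm{sign}(a_0^{\mathsf T}a_j)\,a_j''/\Lambda$, with coordinates clipped to $[-1,1]$, where $\Lambda=C_2\{1+(p/\nu)^{1/2}\}$. The server decodes the $2p$ answers and multiplies the resulting vector by $\Lambda$ to obtain $G$.
4. (Server update) Set $u\leftarrow A^{-1}G/\|A^{-1}G\|$ and $h\leftarrow\max\{\sigma,(hh_*)^{1/2}\}$.

The output is $\hat\beta=u$.

The behavior is arbitrary if too few samples are kept or if $G=0$. A network step takes one round. The server broadcasts $(u,h,a_0,a_0')$, and each node sends $2p$ numbers.

## 3 Theoretical guarantees

All results assume the following conditions, where $C_0$ is sufficiently large.

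- **(C1)** The measurement vectors have distribution $N(0,I_p)$.
- **(C2)** $n\ge p\ge\max(C_0,L^{42})$.

We have not tried to optimize the powers of $L$.

### 3.1 Nonasymptotic lower bounds

**Theorem 3.1 (Limits of aggregation).** *Assume (C1) and (C2), and fix an $(R,T,\varepsilon)$-protocol.*

*(a) If $m\ge k(C_0T/\varepsilon)^R$, there is an instance in $\Theta(k,0,1)$ on which, with probability at least $1/2$,*
$$\rho(\hat\beta,\beta_0)\ge cL^{-20}\,p^{1/2+2^{-R-1}}/n .$$
*In this instance $\sigma_j=0$, $q_j=1$ and $\rho(\beta_i,\beta_j)\le p/n$ for all nodes $i,j$.*

*(b) If $m\ge k(C_0T/\varepsilon)^2$, then, whatever $R$ is, there is an instance in $\Theta(k,\sigma,1)$ on which, with probability at least $1/2$,*
$$\rho(\hat\beta,\beta_0)\ge cL^{-20}\{p^{1/2}/n+p^{1/4}(\sigma/n)^{1/2}\}.$$

The exponents have a simple explanation. Suppose the server knows a reference direction within distance $\theta$ of the signal. Only about $n\theta$ labels at a similar node are then informative. With these, a comparison of two nodes resolves angles down to
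$$\theta'=(\theta\,p^{1/2}/n)^{1/2}.$$
We hide the twins in a much larger population at distance $\theta'$, so that the sums of this round reveal at most the center of that population. Nesting such populations, starting from $\theta=p/n$, gives the exponents $3/4,5/8,9/16,\dots$

The main difficulty is that all nodes of a population share one unknown center. A query that captures the twins must be shown to capture this population for almost every value of the center, and not only on average. Lemma A.2 supplies this step.

### 3.2 Convergence rate of Algorithm 1

**Theorem 3.2 (Error after $R$ rounds).** *Assume (C1), (C2) and $\varepsilon\le1/(p+n\sigma)$. With suitable constants $C_1,C_2,C_3$, Algorithm 1 is a polynomial-time $(R,2pR,\varepsilon)$-protocol. On every instance in $\Theta(k,\sigma,\gamma)$ and for every $R\ge1$, with probability at least $1-1/n$,*
$$\rho(\hat\beta,\beta_0)\le C\left\{\frac{KB}{n}\Big(\frac pB\Big)^{2^{-R}}+\Big(\frac{\sigma KB}{n}\Big)^{1/2}\right\}.$$

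Define the *minimax error* as the infimum of those $e$ for which some $(R,T,\varepsilon)$-protocol has $\Pr\{\rho(\hat\beta,\beta_0)>e\}\le1/3$ throughout $\Theta(k,\sigma,\gamma)$. If $k\ge p^{1/2}$, then $B\le2(pL)^{1/2}$, and the two theorems give the following.

**Corollary 3.1 (Minimax error).** *Assume (C1), (C2), $k\ge p^{1/2}$, $T\ge2pR$, $\varepsilon\le1/(p+n\sigma)$ and $m\ge k(C_0T/\varepsilon)^{\max(R,2)}$. Up to constants and fixed powers of $L$, the minimax error is*
$$p^{1/2+2^{-R-1}}/n+p^{1/4}(\sigma/n)^{1/2}.$$

If $\sigma\ge p/n$, the second term dominates and one round suffices. Further rounds matter when the noise before quantization is smaller than this. Sign flips with fixed $\gamma$ change only the constants.

For example, take $\sigma=0$, $k=p$, $\varepsilon=1/p$ and $2p$ sums per round. For fixed $R$, the corollary applies to networks of size polynomial in $p$. Now let $n$ be polynomial in $p$ and $m=\lceil\exp(\log^2p)\rceil$. For large $p$, the corollary then applies to every $R\le\lceil\log_2\log p\rceil$. Coming within a power of $\log p$ of the floor $p^{1/2}/n$ requires $p^{2^{-R-1}}\le(\log p)^{O(1)}$. In this regime, $\{1+o(1)\}\log_2\log p$ rounds are therefore necessary and sufficient.

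### 3.3 Comparison with centralized reconstruction

**Proposition 3.1 (Centralized error).** *Assume (C1) and (C2). There is an estimator based on all the data such that, on every instance in $\Theta(k,0,1)$, with probability at least $1-1/n$,*
$$\rho(\hat\beta,\beta_0)\le CL(p/k+1)/n .$$

This estimator searches over subsets of nodes and is not efficient. It shows that, for $k\ge p$ and $\sigma=0$, aggregation in the networks of Theorem 3.1(b) loses a factor $p^{1/2}$ up to logarithms, however many rounds are used.

## 4 Conclusions

The term $p^{1/2}/n$ in (1.1) is, up to logarithms, the limit of finite-precision aggregation in large noiseless networks where the similar nodes must be discovered. Each round can halve the excess of the exponent of $p$ over $1/2$, and can do no better.

The lower bounds do not cover servers that inspect individual messages or exact sums, nor networks smaller than those in Theorem 3.1. The algorithm uses the design covariance and the bounds $k,\sigma,\gamma$. Determining the rates for smaller networks and adapting to these quantities remain open.

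## Appendix A. Proof of Theorem 3.1

By (C2), $L$ exceeds any absolute constant that we need. Besides the Chernoff and Bernstein inequalities and Wick's formula, we use three standard facts. The first is in Davidson and Szarek (2001), and the others are in Janson (1997, Chapters 4 and 5).

- **(G1)** For $s\le d$, an $s\times d$ standard Gaussian matrix has smallest singular value at least $d^{1/2}-s^{1/2}-t$ with probability at least $1-e^{-t^2/2}$.
- **(G2)** Let $\zeta\sim N(0,I_d)$, and let $f(\zeta)=\sum_l f_l$ be a Hermite expansion. Each $f_l$ corresponds isometrically to a symmetric tensor $V_l$ of order $l$. For an orthogonal projection $P$, the function $E(f_l\mid P\zeta)$ corresponds to $P^{\otimes l}V_l$.
- **(G3)** (Hypercontractivity) For $q\ge2$, we have $\|f_l\|_2\le q^{l/2}\|f\|_{1+1/q}$. A scalar or vector polynomial $Q$ of degree at most $l$ in Gaussian variables satisfies $\|Q\|_q\le q^{l/2}\|Q\|_2$.

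### A.1 The random instances

Let $1\le J\le L/2$ and $d=\lfloor(p-1)/J\rfloor\ge p/L$. Write $x=(t,z^1,\dots,z^J,\text{remainder})$, with $t\in\mathbb R$ and $z^i\in\mathbb R^d$. Draw independent vectors $v_1,\dots,v_J\sim N(0,I_d/d)$.

A node of *level* $l$ takes $w_i=v_i$ for $i\le l$, and draws its own independent $w_i\sim N(0,I_d/d)$ for $i>l$. Its labels are
$$y=\mathrm{sign}\Big(t+\sum_{i=1}^J\theta_iw_i^{\mathsf T}z^i+\tau\eta\Big).$$
After normalization, this is model (2.1) with $q_j=1$ and $\sigma_j\le\tau$. The target has level $J$, so every node of level $J$ is a twin. The nodes $1,\dots,m$ receive independent random levels.

Put $\theta_*=L^{-20}p^{1/2}/n$, so that $n\theta_*\ge L$. We use two constructions.

- **(A)** Take $J=R+1$, $\tau=0$ and $\theta_r=\theta_*p^{2^{-r}}$, so that $\theta_{r+1}^2=\theta_*\theta_r$. Levels lie in $\{1,\dots,J\}$, and $\Pr(\text{level}>r\mid\text{level}\ge r)=\omega:=\varepsilon/(10^3T)$ for $r\le R$. The hypothesis on $m$ gives $R\le\log_2m$, hence $J\le L/2$.
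- **(B)** Take $J=1$ and $\tau=\sigma$, and let $\theta_1>0$ solve $\theta_1^2=\theta_*(\theta_1+\sigma)$. Levels lie in $\{0,1\}$, and level $1$ has probability $\omega:=\varepsilon^2/(10^3T^2)$.

In both cases $\theta_*\le\theta_r\le2L^{-10}$, and the expected number of twins is at least $100k$. Hence, with probability at least $0.9$, there are at least $k$ twins and all the vectors $w_i$ of all nodes have norm at most $2$. Call such an instance *valid*. It belongs to the required class. In case (A), it also satisfies $\rho(\beta_i,\beta_j)\le4J^{1/2}\theta_1\le p/n$.

**Reduction to a few linear observations.** Fix $r$ and $v_{<r}=(v_1,\dots,v_{r-1})$, and consider a node of level at least $r-1$. Write the argument of the sign as $o+b$, where
$$o=t+\sum_{i<r}\theta_iv_i^{\mathsf T}z^i .$$
Set $H=3L(\theta_r+\tau)$ and $s=\min(n,\lceil3nH\rceil)$. Select the $s$ samples with the smallest $|o|$. The *stage-$r$ surrogate* of the data keeps the labels of these samples and replaces every other label by $\mathrm{sign}(o)$.

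The surrogate differs from the data with probability at most $\delta$, by the following three observations.

- Except with probability $Je^{-d/2}$, all $w_i$ with $i\ge r$ have norm at most $2$.
- Given such $w_i$, each $b$ is Gaussian with variance at most $2L(\theta_r+\tau)^2$. So all $n$ values have $|b|\le H$, except with probability $2ne^{-9L/4}$.
- Since $o$ is Gaussian with variance at least $1$, at most $3nH$ samples have $|o|\le H$, except with probability $e^{-nH}\le e^{-3L^2}$.

Let $X$ be the full design of the node. For $i\ge r$, let $Z^i$ be the $s\times d$ matrix of the selected vectors $z^i$. These matrices are independent and standard Gaussian, because the selection depends only on $o$. From now on, $b\in\mathbb R^s$ denotes the vector of selected values:
$$b=\sum_{i\ge r}\theta_iZ^iw_i+\tau\eta,\qquad\eta\sim N(0,I_s).$$
The surrogate is a function of $W=(X,b)$. A subscript $0$ refers to the target. We have
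$$s\le10Ln(\theta_r+\tau),\qquad\text{and}\qquad s\le L^{-16}d\ \text{ if }\tau<\theta_r.\tag{A.1}$$
For the second bound, use $n\theta_r\le L^{-20}p$ in case (A). In case (B), $\tau<\theta_1$ implies $\theta_1\le2\theta_*$.

Given $v_{<r}$ and $W_0$, Gaussian conditioning yields
$$v_r=\mu+d^{-1/2}M\zeta,\qquad M=(I-\Gamma)^{1/2},\qquad\Gamma=\frac{\theta_r^2}{d}(Z_0^r)^{\mathsf T}\,\mathrm{Cov}(b_0\mid X_0)^{-1}Z_0^r,\tag{A.2}$$
where $\mu$ is the posterior mean and $\zeta\sim N(0,I_d)$. Here $0\preceq\Gamma\preceq I$ and $\mathrm{rank}\,\Gamma\le s$.

### A.2 Three lemmas

The first lemma limits what can be learned by comparing one node with the target.

**Lemma A.1 (Two nodes).** *In case (A), let $l_-=r<l_+\le J$. In case (B), let $r=1$, $l_-=0$ and $l_+=1$. Let $E_\pm$ denote expectation given $v_{<r}$ when $W$ comes from a node of level $l_\pm$. Then every measurable $g$ with values in $[0,1]$ satisfies*
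$$E_+\,g(W_0,W)\le2E_-\,g(W_0,W)+\delta .$$

*Proof.* The designs have the same law in both cases. Given the designs, $(b_0,b)$ is centered Gaussian with covariance $\Sigma_\pm$. The diagonal blocks of $\Sigma_+$ and $\Sigma_-$ agree. The off-diagonal blocks differ by
$$\sum_{l_-<i\le l_+}\theta_i^2Z_0^i(Z^i)^{\mathsf T}/d .$$
In both constructions, these indices satisfy $\theta_i^2\le\theta_*(\theta_r+\tau)$. Except with probability $\delta/4$, all entries of the matrices $Z_0^i(Z^i)^{\mathsf T}/d$ have modulus at most $C(L/d)^{1/2}\le CLp^{-1/2}$. By (A.1),
$$\|\Sigma_+-\Sigma_-\|_F\le CJs\,\theta_*(\theta_r+\tau)Lp^{-1/2}\le CL^{-17}(\theta_r+\tau)^2 .$$

Next, $\Sigma_-\succeq(\theta_r+\tau)^2I/16$ except with probability $\delta/4$. If $\tau\ge\theta_r$, this follows from $\Sigma_-\succeq\tau^2I$. Otherwise, stack $Z_0^r$ and $Z^r$ into a $2s\times d$ matrix $Y$. By (G1) and (A.1), $YY^{\mathsf T}\succeq dI/4$ with the required probability. The matrix $\Sigma_-$ dominates $\theta_r^2YY^{\mathsf T}/d$ in case (A), and the block-diagonal part of that matrix in case (B). The claim follows.

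On these events, the eigenvalues $\lambda_a$ of $\Sigma_-^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_-^{-1/2}$ satisfy $(\sum_a\lambda_a^2)^{1/2}\le CL^{-17}$. Under $N(0,\Sigma_+)$, the log likelihood ratio is distributed as
$$\tfrac12\sum_a\{\lambda_a\chi_a-\log(1+\lambda_a)\},$$
with independent $\chi_1^2$ variables $\chi_a$. By Bernstein's inequality, it is at most $CL^{-16}\le\log2$ except with probability $\delta/2$. Integrating $g$ proves the lemma. ∎

The second lemma passes from averages over the center of a population to almost all centers. It is a Gaussian analogue of the theorem of Klartag and Regev (2011) on sampling by random subspaces. We prove the form we need directly.

**Lemma A.2 (Almost all centers).** *Let $\zeta\sim N(0,I_d)$, and let $Z$ be an independent $s\times d$ standard Gaussian matrix with $1\le s\le L^{-16}d$. Let $M$ be symmetric with $\Pi\preceq M^2\preceq I$, where $\Pi$ is an orthogonal projection of rank at least $d/2$. For measurable $\psi$ with values in $[0,1]$, put $F(\zeta)=E_Z\psi(Z,ZM\zeta)$. Then*
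$$\Pr\{F(\zeta)<\tfrac12EF-\delta\}\le\delta .$$

*Proof.* Let $\mathcal A$ be the event in question, and suppose that $\Pr(\mathcal A)>\delta$. Put $f=1_{\mathcal A}/\Pr(\mathcal A)$ and $g=E(f\mid Z,ZM\zeta)$. We shall prove that
$$\Pr(g<1/2)\le\delta.\tag{A.3}$$
It then follows that $E(F\mid\mathcal A)=E(\psi f)=E(\psi g)\ge(EF-\delta)/2$, which contradicts the definition of $\mathcal A$.

*Step 1: tensor powers of a random projection.* Expand $E(Z^{\mathsf T}Z)^{\otimes l}$ by Wick's formula. There are $(2l-1)!!\le l^l$ pairings of the $l$ factors $Z^{\mathsf T}$ and the $l$ factors $Z$. Consider a pairing with $j\le l/2$ pairs among the factors $Z^{\mathsf T}$, and hence $j$ pairs among the factors $Z$. It leaves at most $l-j$ free row indices. On the column indices it acts by $j$ traces, $j$ insertions of the identity and a permutation, which has operator norm $d^j$. Its contribution thus has norm at most $s^{l-j}d^j\le(sd)^{l/2}$. For $l\le L$ and any tensor $V$ of order $l$, we obtain
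$$(8/d)^l\,E\|(ZM)^{\otimes l}V\|^2\le\{8l(s/d)^{1/2}\}^l\|V\|^2\le L^{-6l}\|V\|^2.\tag{A.4}$$

Let $\mathcal G$ be the event $Z\Pi Z^{\mathsf T}\succeq dI/8$. By (G1), $\Pr(\mathcal G^c)\le\delta^2$. On $\mathcal G$, the projection onto the row space of $ZM$ satisfies
$$P=MZ^{\mathsf T}(ZM^2Z^{\mathsf T})^{-1}ZM\preceq(8/d)MZ^{\mathsf T}ZM .$$
Tensor powers preserve the order of positive semidefinite matrices. So on $\mathcal G$,
$$\|P^{\otimes l}V\|^2\le(8/d)^l\|(ZM)^{\otimes l}V\|^2.\tag{A.5}$$
By (G2), $g=1+\sum_{l\ge1}g_l$, where for fixed $Z$ the term $g_l$ corresponds to $P^{\otimes l}V_l$ and $\|V_l\|=\|f_l\|_2$.

*Step 2: degrees $l\le L$.* We have $\|f\|_{1+1/L}=\Pr(\mathcal A)^{-1/(L+1)}\le e$, so (G3) gives $\|V_l\|\le eL^{l/2}$. Apply (G3) in $\zeta$, then (A.5), then (G3) in $Z$, and finally (A.4). This gives
$$\|g_l1_{\mathcal G}\|_L\le L^{l/2}\cdot L^{l/2}\cdot L^{-3l}\cdot eL^{l/2}=eL^{-3l/2}.$$
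These norms sum to at most $1/(4e^2)$. By Markov's inequality, $1_{\mathcal G}|\sum_{1\le l\le L}g_l|>1/4$ with probability at most $e^{-2L}=\delta^2$.

*Step 3: degrees $l>L$.* Let $l_0=\lfloor L\rfloor$. Since $P\preceq I$, (A.4) and (A.5) give
$$E(1_{\mathcal G}P^{\otimes l})\preceq E(1_{\mathcal G}P^{\otimes l_0})\otimes I\preceq L^{-6l_0}I\preceq\delta^4I .$$
The $g_l$ are orthogonal given $Z$, so $E\{1_{\mathcal G}(\sum_{l>L}g_l)^2\}\le\delta^4\|f\|_2^2\le\delta^3$. Hence $1_{\mathcal G}|\sum_{l>L}g_l|>1/4$ with probability at most $16\delta^3$.

The three steps give $\Pr(g<1/2)\le2\delta^2+16\delta^3\le\delta$, which is (A.3). ∎

**Lemma A.3 (The last block).** *In either construction, a randomized estimator based only on $v_{<J}$ and $\mathcal D_0$ has $\rho(\hat\beta,\beta_0)\ge\theta_J/48$ with probability at least $0.9$.*

*Proof.* Pass to the stage-$J$ surrogate, at a cost of $\delta$, and use (A.2) with $r=J$. If $\tau<\theta_J$, then $\mathrm{tr}\,\Gamma\le s\le d/4$. Otherwise we are in case (B), and except with probability $\delta$,
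$$\mathrm{tr}\,\Gamma\le\frac{\theta_1^2\|Z_0^1\|_F^2}{d\tau^2}\le\frac{2s\theta_1^2}{\tau^2}\le80Ln\theta_*\le d/4 .$$
So at least $d/2$ eigenvalues of $I-\Gamma$ are at least $1/2$. By Anderson's inequality, every ball of radius $1/4$ has posterior probability for $v_J$ at most $\Pr(\chi^2_{\lceil d/2\rceil}\le d/8)\le\delta$.

The signal $\beta_0$ is proportional to $\tilde\beta=(1,\theta_1v_1,\dots,\theta_Jv_J,0)$, and $\|\tilde\beta\|\le2$ except with probability $\delta$. If $\rho(\hat\beta,\beta_0)<\theta_J/48$, some multiple of $\hat\beta$ equals $\tilde\beta+e$ with $\|e\|\le\theta_J/24$. Dividing $\hat\beta$ by its first coordinate then gives a vector within $6\|e\|\le\theta_J/4$ of $\tilde\beta$. Its $J$th block locates $v_J$ within $1/4$. The total probability of such a small error is therefore at most $4\delta$. ∎

### A.3 Proof of part (a)

Use construction (A), and condition on the coins of the protocol. Define the *muted run* by including in the sums of round $r$ only the nodes of level at most $r$. It uses the same rounding variables as the true run.

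The muted run never uses the data of a node $j\ge1$ of level $J$. Given $v_{<J}$, the levels and the data that it does use from these nodes are independent of $(v_J,\mathcal D_0)$. So Lemma A.3 applies to its output. The two runs agree unless, for some query of the muted run, restoring the omitted nodes changes the answer. We bound the probability of this event.

Fix a round $r$. Replace the data of the target and of all nodes of level at least $r$ by their stage-$r$ surrogates. This costs at most $(m+1)\delta$ in probability. Let $\mathcal F$ be generated by:

- $v_{<r}$ and $W_0$;
- the identities, levels and data of the nodes of level below $r$;
- the rounding variables of earlier rounds.

The queries of round $r$ in the muted run are $\mathcal F$-measurable. Given $\mathcal F$, the vector $v_r$ has the law (A.2). Given $\mathcal F$ and $v=(v_1,\dots,v_J)$, the remaining nodes are independent and identically distributed.

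Fix one query of this round. Let $\phi=m^{-1}\sum_j\phi_j$, summed over the remaining nodes. Let $F_l$ be the mean of $\phi$ at a surrogate of level $l$, given $(\mathcal F,v)$, and let $\bar F_l=E(F_l\mid\mathcal F)$. Let $S$ be the contribution to the sum from level $r$, and $D$ the contribution from higher levels. Given $(\mathcal F,v)$,
$$\lambda:=ES=(1-\omega)mF_r,\qquad ED=\omega m\sum_{l>r}c_lF_l,$$
where the deterministic weights $c_l\ge0$ sum to one. By (2.2), the answer changes with probability at most $D/\{\varepsilon(1+S)\}$.

Continue to condition on $(\mathcal F,v)$. Since $S$ is a sum of independent variables in $[0,1]$,
$$E\frac1{1+S}=\int_0^1E\,t^S\,dt\le\int_0^1e^{-(1-t)\lambda}dt\le\frac2{1+\lambda}.$$
Let $D_j$ be the contribution of node $j$ to $D$, and let $S_{-j}$ be $S$ without node $j$. Then $D_j$ is independent of $S_{-j}$, and $S=S_{-j}$ whenever $D_j>0$. Moreover, $1+S_{-j}\ge(1+S)/2$ always. Therefore
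$$E\frac D{1+S}=\sum_jED_j\;E\frac1{1+S_{-j}}\le\frac{4\,ED}{1+\lambda}.\tag{A.6}$$

Given $\mathcal F$, a surrogate of level $r$ is a function of $(Z^r,Z^rM\zeta)$ and of independent randomness. Also, $M^2$ dominates the projection onto $\ker\Gamma$, which has rank at least $d-s$. Lemma A.2 thus gives $F_r\ge\bar F_r/2-\delta$ except with probability $\delta$. In that case $1+\lambda\ge(1+m\bar F_r)/4$. By (A.6), the unconditional probability that the answer changes is at most
$$\delta+\frac{16\omega}{\varepsilon}\max_{l>r}E\frac{m\bar F_l}{1+m\bar F_r}.$$

Now fix all the variables generating $\mathcal F$ except $W_0$. Given $v_{<r}$, they are independent of the pair $(W_0,W)$, where $W$ comes from a fresh node. Lemma A.1, applied to $g=\phi/(1+m\bar F_r)$, yields
$$E\frac{m\bar F_l}{1+m\bar F_r}\le2E\frac{m\bar F_r}{1+m\bar F_r}+m\delta\le3 .$$

Summing over rounds and queries, and using $T\le m$, the two runs differ with probability at most
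$$R(m+1)\delta+T\delta+48T\omega/\varepsilon\le0.1 .$$
So with probability at least $0.7$, the instance is valid and the true run has error at least $\theta_{R+1}/48$. Some valid instance therefore has this error with probability at least $1/2$. Since $\theta_{R+1}=L^{-20}p^{1/2+2^{-R-1}}/n$, part (a) follows. ∎

### A.4 Proof of part (b)

Use construction (B), and condition on the coins. We may assume that the $T$ queries are asked one at a time. The *muted run* now includes only the nodes of level $0$. The *$j$-muted run* also omits node $j$. All runs use the same rounding variables. Lemma A.3 applies to the output of the muted run.

For numbers $f_j\in[0,1]$ with sum $S$, we have $1+S-f_j\ge(1+S)/2$, and hence
$$\sum_j\frac{f_j}{1+S-f_j}\le2.\tag{A.7}$$
If the $j$-muted run departs from the muted run, then deleting node $j$ changes the answer to some query of the muted run. By (2.2) and (A.7),
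$$\sum_j\Pr(\text{the $j$-muted and muted runs differ})\le2T/\varepsilon.\tag{A.8}$$

Fix $t\le T$. Let $\phi_j^{-j}$ be the $j$th function of the $t$th query in the $j$-muted run, and let $S^{-j}$ be the sum of that query in that run. Put $g_j=\phi_j^{-j}(\mathcal D_j)/(1+S^{-j})\in[0,1]$. If node $j$ has level $1$, the $j$-muted and muted runs coincide. So by (2.2), restoring the twins changes the $t$th answer of the muted run with probability at most
$$\varepsilon^{-1}\sum_jE\,[\,g_j1\{j\text{ has level }1\}\,].$$

The variable $g_j$ is a function of $(\mathcal D_0,\mathcal D_j)$ and of variables that are independent of this pair and of the level of $j$. Apply Lemma A.1, paying $2\delta$ on each side for the surrogates. This gives
$$E(g_j\mid j\text{ has level }1)\le2E(g_j\mid j\text{ has level }0)+7\delta .$$
Using (A.7) where the runs coincide and (A.8) where they do not,
$$\sum_jE\,[\,g_j1\{j\text{ has level }0\}\,]\le2+2T/\varepsilon .$$
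Since $\omega\le1/2$, it follows that
$$\sum_jE\,[\,g_j1\{j\text{ has level }1\}\,]\le4\omega(2+2T/\varepsilon)+7m\omega\delta\le17\omega T/\varepsilon .$$

Summing over $t$, the true and muted runs differ with probability at most $17\omega T^2/\varepsilon^2\le0.1$. As in part (a), some valid instance has error at least $\theta_1/48$ with probability at least $1/2$. Finally,
$$\theta_1\ge\max\{\theta_*,(\theta_*\sigma)^{1/2}\}\ge\tfrac12L^{-20}\{p^{1/2}/n+p^{1/4}(\sigma/n)^{1/2}\}.\qquad∎$$

## Appendix B. Proofs of the upper bounds

### B.1 One step of Algorithm 1

**Lemma B.1.** *The constants $C_1,C_2,C_3$ can be chosen so that the following holds on $\Theta(k,\sigma,\gamma)$. Suppose a step starts from $(u,h)$ with $\max\{\sigma,h_*,\rho(u,\beta_0)\}\le h\le1$. In a network step, suppose also that $\varepsilon^2p(p+n'h)\le B$. Then the new direction $u^+$ satisfies $\rho(u^+,\beta_0)\le(hh_*)^{1/2}$ with probability at least $1-Cm\delta$.*

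*Proof.* Put $\alpha=(B'/\nu)^{1/2}$. Since $h\ge h_*$, we have $\alpha^2\le12/C_3$. The constants $C$ below do not depend on $C_3$, so we may take $\alpha$ as small as needed.

*Localization.* A sample is kept with probability $h$. Hence each node keeps at least $3\nu$ samples, except with probability $e^{-n'h/8}\le\delta$. For a kept sample, $\tilde x=A^{-1}x\sim N(0,I_p)$ and $x^{\mathsf T}\beta_j=\tilde x^{\mathsf T}A\beta_j$. The three averages of node $j$ are therefore independent, with mean
$$\mu_j=(2q_j-1)(2/\pi)^{1/2}\frac{A\beta_j}{(\|A\beta_j\|^2+\sigma_j^2)^{1/2}} .$$
Always $\|\mu_j\|\le1$. For the target and its twins, $\mu_j$ is parallel to $A\beta_0$ and $\|\mu_j\|^2\ge\gamma^2/\pi$, because $\|A\beta_0\|\ge h\ge\sigma$.

For a unit vector $w$, the variable $|y\,w^{\mathsf T}\tilde x|$ is the modulus of a standard Gaussian. So each centered average is sub-Gaussian with variance proxy $C/\nu$. Each of the following then holds except with probability $C\delta$:

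- a centered average has norm at most $C(p/\nu)^{1/2}$;
- its projection onto a fixed plane has norm at most $C(L/\nu)^{1/2}\le C\alpha$;
- the projections of two independent centered averages onto the complement of that plane have inner product of modulus at most $C(pL)^{1/2}/\nu\le C\alpha^2$.

In a local step, the first bound already gives $\rho(G,A\beta_0)\le C\alpha$. We now prove the same for a network step.

*Screening.* For each $j$, fix a plane containing $\mu_0$ and $\mu_j$, and let $\kappa_j$ be the area of the parallelogram that they span. Replacing the four vectors in $\Delta_j$ by their projections onto this plane changes $\Delta_j$ by at most $C\alpha^2$. For planar vectors, $\Delta_j$ equals $\det(a_0,a_j)\det(a_0',a_j')$. Each of these determinants is within $C\alpha$ of $\det(\mu_0,\mu_j)=\pm\kappa_j$. Hence, for an absolute constant $C_1$ and all $j$,
$$|\Delta_j-\kappa_j^2|\le C_1(\kappa_j\alpha+\alpha^2),\qquad|a_0^{\mathsf T}a_j-\mu_0^{\mathsf T}\mu_j|\le C\alpha\le\gamma^2/(4\pi).$$
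Every twin therefore passes. Every passing node has $\kappa_j\le C\alpha$ and $\mathrm{sign}(a_0^{\mathsf T}a_j)\,\mu_0^{\mathsf T}\mu_j\ge\gamma^2/(4\pi)$. Its signed mean thus has component at least $c$ along $\mu_0$, and component at most $C\alpha$ orthogonal to $\mu_0$.

*Aggregation.* Let $k'\ge k$ nodes pass. The vectors $a_j''$ are independent of the screening. So the average of their signed centered versions has norm at most $C\{p/(k\nu)\}^{1/2}\le C\alpha$, except with probability $\delta$.

Choose $C_2$ so that the norm bound above gives $\|a_j''\|\le\Lambda$ for all $j$. Then no clipping occurs. Each sum $S$ is decoded within $\varepsilon(1+S)$. By the triangle inequality and the hypothesis on $\varepsilon$, the rounding error in $G/k'$ is at most
$$\varepsilon\Lambda(2p^{1/2}+k')/k'\le3\varepsilon\Lambda p^{1/2}\le C\alpha .$$
It follows that $\rho(G,A\beta_0)\le C\alpha$.

*Return to the original coordinates.* Since $\rho(u,\beta_0)\le h$, we have $\|A\beta_0\|^2\le2h^2$. So some multiple of $G$ equals $A\beta_0+e$ with $\|e\|\le C\alpha h$, and $u^+$ is parallel to $\beta_0+A^{-1}e$. Now
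$$A^{-1}e=e+(h^{-1}-1)(u^{\mathsf T}e)u .$$
This vector has norm at most $\|e\|/h\le1/2$. Its component orthogonal to $\beta_0$ has norm at most $\|e\|+h^{-1}\|e\|\rho(u,\beta_0)\le2\|e\|$. Thus
$$\rho(u^+,\beta_0)\le4\|e\|\le C(hB'/n')^{1/2}\le(hh_*)^{1/2}$$
once $C_3$ is large enough. ∎

### B.2 Proof of Theorem 3.2

Each step uses fresh data, so Lemma B.1 applies conditionally on the past. All steps succeed with probability at least $1-CKm\delta\ge1-1/n$. On this event, $\max\{\sigma,\rho(u,\beta_0)\}\le h\le1$ holds throughout, and $h$ never increases.

Consider a phase with fixed $h_*$ that starts from $h\le\max(\sigma,h_*Q)$, where $Q\ge1$. Whether or not a step is skipped, it ends with error at most $(hh_*)^{1/2}$ and with a new value of $h$ at most $\max\{\sigma,(hh_*)^{1/2}\}$. By induction, after $r\ge1$ steps,
$$h\le\max(\sigma,h_*Q^{2^{-r}}),\qquad\rho(u,\beta_0)\le(\sigma h_*)^{1/2}+h_*Q^{2^{-r}}.\tag{B.1}$$

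In the local phase, $h_*=2C_3p/n'$ and we may take $Q=n$. Since $n^{2^{-K}}\le2$, this phase ends with $h\le\max(\sigma,4C_3p/n')$. From then on,
$$\varepsilon^2p(p+n'h)\le5C_3\le B$$
by (C2), so the precision hypothesis of Lemma B.1 holds.

In the network phase, $h_*=C_3B/n'\le4C_3KB/n$, and we may take $Q=4p/B\in[1,n]$. For $R\le K$, (B.1) is the asserted bound. For $R>K$, use (B.1) with $r=K$ and $Q^{2^{-K}}\le2$. ∎

### B.3 Proof of Proposition 3.1

Let $\angle$ denote the angle between lines. It is a metric and dominates $\rho$. Put $\varphi=CL(p/k+1)/n$. We may assume $\varphi\le1$, so that $kn\ge2p$. For any node $j$ and unit vector $u$,
$$|E\,y\,\mathrm{sign}(x^{\mathsf T}u)|=|2q_j-1|\,\frac2\pi\arcsin\frac{|u^{\mathsf T}\beta_j|}{(1+\sigma_j^2)^{1/2}}\le1-\frac2\pi\angle(u,\beta_j).$$
So $\mathrm{sign}(x^{\mathsf T}u)$ disagrees with each of $y$ and $-y$ with probability at least $\angle(u,\beta_j)/\pi$.

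Consider every set of $k$ nodes from $\{1,\dots,m\}$ and every choice of one sign per node. Multiply the labels by these signs. If the pooled data are separable by a hyperplane through the origin, call its maximum-margin normal a *candidate*. The twins produce a candidate.

A maximum-margin normal is determined by at most $p$ of the samples, and it classifies all the others correctly. We apply the sample compression argument of Littlestone and Warmuth (1986). The probability that some candidate is farther than $\varphi$ from the signals of all of its $k$ nodes is at most
$$(2m)^k(kn+1)^p\exp\{-(kn-p)\varphi/\pi\}\le\delta .$$

Outside this event, take a maximal set of candidates with pairwise angles greater than $2\varphi$. It has at most $m$ members, and one of them is within $3\varphi$ of $\beta_0$. This set does not depend on $\mathcal D_0$. Among its members and their negatives, let $\hat\beta$ make the fewest errors on $\mathcal D_0$.

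After changing the sign of $\beta_0$ if necessary, the labels of the target are $\mathrm{sign}(x^{\mathsf T}\beta_0)$. A vector at angle $\vartheta\in[0,\pi]$ from $\beta_0$ makes a $\mathrm{Binomial}(n,\vartheta/\pi)$ number of errors. Since $n\varphi\ge CL$, Chernoff's inequality gives the following except with probability $\delta$. The best vector makes at most $6n\varphi/\pi$ errors, while every listed vector with $\vartheta\ge24\varphi$ makes at least $12n\varphi/\pi$. Hence $\rho(\hat\beta,\beta_0)\le24\varphi$ with probability at least $1-2\delta\ge1-1/n$. ∎
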